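# Most Robust Extensions beyond One Missing Bit

Claude

*Autonomous unpublished manuscript*

**Abstract** A most robust extension explains a set of incomplete positive and negative examples while fixing as few of their missing bits as possible. Boros, Ibaraki and Makino showed that one can be found in polynomial time if each example misses at most one bit, and that two missing bits make the problem NP-hard. We extend their polynomial case by means of a linear programming lower bound on the optimum. Let g be the gap between the optimum and this bound, for m examples of length n that admit a consistent extension. With at most two missing bits per example, we solve the problem exactly in time $O(nm)+8^{g+o(g)}m^{1+o(1)}$. With at most k, we solve it in time $(60k)^g(nm)^{O(1)}$. The gap is zero when there is at most one missing bit per example, so that case is solved in almost linear time. Our bound is the first member of an increasing family $\lambda_\theta$, $0\le\theta\le1$. For fixed k, the problem is fixed-parameter tractable in the gap above $\lambda_\theta$ for every fixed rational $\theta<1$. For $\theta=1$ it is NP-complete to decide whether the gap is zero, already when $k=2$.

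**Key words:** partially defined Boolean function with missing bits, most robust extension, linear programming relaxation, fixed-parameter tractability.

## 1 Introduction

A basic task in the logical analysis of data is to find a Boolean function that accepts given positive examples and rejects given negative ones. The examples may, for instance, be test results of patients with and without a disease. If some tests were not performed, the examples are vectors over $\{0,1,*\}$. It may then be impossible to separate the two classes without assuming values for some of the unknown results. The *most robust extension* problem (MRE) asks for a smallest set of such assumptions.

Boros, Ibaraki and Makino [2] introduced this problem. Their main theorem [2, Theorem 4] solves it in polynomial time when every example has at most one missing bit, by finding a maximum antichain in a transitively closed digraph. With two missing bits per example, even feasibility is NP-complete [2, Theorem 3]. Their later papers treat restricted classes of functions [3] and other notions of extension [4]. We know of no later enlargement of this polynomial case for unrestricted functions. Parameterized algorithms for incomplete binary data have been developed for other objectives, such as clustering and diameter [9, 14].

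In this paper we show that the theorem of [2] is the case $g=0$ of a result that holds for any number of missing bits. Let $\rho$ be the minimum number of bits to be fixed. We define a lower bound $\lambda_0\le\rho$, computable by one maximum flow, and solve MRE in time exponential only in $g=\rho-\lambda_0$. Table 1 gives the running times.

**Table 1:** Complexity of MRE for m examples of length n, where $g=\rho-\lambda_0$. The new bounds in the last two rows are for inputs that have a consistent extension.

| Missing bits per example | Known [2] | This paper |
|---|---|---|
| at most 1 | polynomial | $O(nm)+m^{1+o(1)}$ |
| at most 2 | NP-hard | $O(nm)+8^{g+o(g)}m^{1+o(1)}$ |
| at most $k$ | NP-hard | $(60k)^g(nm)^{O(1)}$ |

Thus, for fixed k, MRE is polynomially solvable whenever $g=O(\log m)$. Even at $g=0$ there may be arbitrarily many interacting examples with two missing bits, each of which needs a bit fixed (Example 2).

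The algorithms also work above stronger bounds $\lambda_\theta$, for every fixed rational $\theta<1$ (Theorems 1 and 2). This range cannot be extended, since testing $\rho=\lambda_1$ is NP-complete (Theorem 3). Under the exponential time hypothesis (ETH), the dependence on the gap cannot be reduced to $2^{o(g)}$ for $k=2$, nor to $k^{o(g)}$ in general (Theorems 3 and 4).

Parameterization above a linear programming bound was developed for multiway cut and vertex cover in [7, 15], and we use the algorithm of Iwata, Oka and Yoshida [13] as a subroutine. It handles constraints on two variables, whereas an example with two missing bits imposes a clause on four. Our main observation is that the cost of such an example splits along the two diagonals of its square of completions. Either diagonal can stand in for the long clause, except at examples that each contribute to the gap. These few exceptions are handled by color coding [1, 16]. The parity of the hypercube, which explains why $g=0$ for one missing bit, is already the key to the proof in [2].

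## 2 Examples with Missing Bits as Subcubes

Let $\mathbf B=\{0,1\}$ and $\mathbf M=\{0,1,*\}$. A *partially defined Boolean function with missing bits* (pBmb) is a pair $(\tilde T,\tilde F)$ of subsets of $\mathbf M^n$. We call their members *examples*. A vector in both sets counts as two examples, and we assume that there are $m\ge2$ examples. Two examples are *opposite* if one is in $\tilde T$ and the other in $\tilde F$.

An example a with $d(a)$ missing bits has a subcube $[a]\subseteq\mathbf B^n$ of completions, of dimension $d(a)$. We call a a *square* if $d(a)=2$, and *large* if $d(a)\ge3$. The four points of a square form two antipodal pairs, its *diagonals*.

Fixing j missing bits of a amounts to choosing a subcube $S_a\subseteq[a]$ of codimension j in $[a]$. A choice of $S_a$ for all examples is a *robust assignment* if $S_a\cap S_b=\emptyset$ for all opposite a and b. Its *size* is the sum of the codimensions. The indicator function of $\bigcup_{a\in\tilde T}S_a$ then classifies all remaining completions correctly. A robust assignment exists precisely when the pBmb has a *consistent extension*, that is, a function that classifies some completion of each example correctly.

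**Most Robust Extension (MRE)**
Input: A pBmb $(\tilde T,\tilde F)$.
Output: A robust assignment of minimum size $\rho$, or the statement that there is none, in which case $\rho=\infty$.

For $x:\mathbf B^n\to[0,1]$ and $p\in\mathbf B^n$, put
$$x^a_p=\begin{cases}x_p&\text{if }a\in\tilde T,\\ 1-x_p&\text{if }a\in\tilde F.\end{cases}$$
Given a Boolean function f, a point p is *good for a* if $f^a_p=1$. A subcube is good for a if all its points are. Let $c_a(f)$ be the least codimension of a good subcube of $[a]$, or $\infty$ if there is none, and let $c(f)=\sum_a c_a(f)$.

Good subcubes of opposite examples are disjoint. Conversely, the subcubes of a robust assignment are good under the indicator function above. Hence
$$\rho=\min_f c(f).\tag{1}$$

## 3 Fractional Extensions

For $x:\mathbf B^n\to[0,1]$, define
$$\tau_a(x)=\sum_{p\in[a]}(1-x^a_p),\qquad \mu_a(x)=\max_{p\in[a]}(1-x^a_p).$$
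For a square a, define also
$$\delta_a(x)=\sum_{\{p,p'\}}\max(0,\,1-x^a_p-x^a_{p'}),$$
where the sum is over its two diagonals.

**Lemma 1** *Let f be a Boolean function under which $[a]$ contains a point good for a. Then $c_a(f)=\tau_a(f)$ if $d(a)\le1$, and $c_a(f)=\mu_a(f)+\delta_a(f)$ if $d(a)=2$. In the latter case, $c_a(f)\le1$ if and only if both diagonals contain a good point.*

**Proof.** The case $d(a)\le1$ is immediate. In a square, each point of one diagonal is adjacent to each point of the other. So there is a good edge if and only if both diagonals contain a good point. Three cases remain.

- If all four points are good, then $(c_a,\mu_a,\delta_a)=(0,0,0)$.
- If there is a good edge but not all points are good, the triple is $(1,1,0)$.
- Otherwise exactly one diagonal contains a good point, and the triple is $(2,1,1)$. □

Call x a *fractional extension* if $\sum_{p\in[a]}x^a_p\ge1$ for every example with $d(a)\le1$. For $0\le\theta\le1$, put
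$$\varphi^\theta_a(x)=\begin{cases}\tau_a(x)&\text{if }d(a)\le1,\\ \mu_a(x)+\theta\,\delta_a(x)&\text{if }d(a)=2,\\ \theta\,\mu_a(x)&\text{if }d(a)\ge3.\end{cases}$$
Define
$$\lambda_\theta=\min\Big\{\sum_a\varphi_a^\theta(x)\ \Big|\ x\text{ is a fractional extension}\Big\},\tag{2}$$
with $\lambda_\theta=\infty$ if there is no fractional extension. This quantity is nonnegative and nondecreasing in $\theta$.

**Example 1** Let $\tilde T=\{(*,*)\}$. If $\tilde F=\{(0,0)\}$, then $\rho=\lambda_\theta=1$. If $\tilde F=\{(0,0),(1,1)\}$, then one diagonal has no good point, and $\rho=2$ while $\lambda_\theta=1+\theta$. □

For a Boolean function f of finite cost, let $s(f)$ be the number of squares with $c_a(f)=2$. Let $t(f)$ be the sum of $c_a(f)$ over the large examples.

**Lemma 2** *If $c(f)<\infty$, then $(1-\theta)(s(f)+t(f))\le c(f)-\lambda_\theta$. In particular, $\lambda_\theta\le\rho$.*

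**Proof.** Since f is a fractional extension, $c(f)-\lambda_\theta\ge\sum_a(c_a(f)-\varphi^\theta_a(f))$. By Lemma 1, the summand is $1-\theta$ for a square of cost 2, and 0 for every other example with $d(a)\le2$. For a large example we have $\mu_a(f)\le c_a(f)$, so the summand is at least $(1-\theta)c_a(f)$. The last assertion follows from (1). □

**Lemma 3** *If $d(a)\le1$ for all examples, then $\lambda_\theta=\rho$.*

**Proof.** In this case (2) is a linear program. Apart from integral bounds on single variables, its constraints are $x_p+x_{p'}\ge1$ or $x_p+x_{p'}\le1$ for edges $pp'$ of the hypercube. The hypercube is bipartite, so the constraint matrix is totally unimodular. If the program is feasible, it therefore has a Boolean optimum f, and $c(f)=\lambda_\theta$ by Lemma 1. Together with Lemma 2 this proves the claim. If the program is infeasible, both sides are infinite. □

We next put (2) into a compact form. A *2-program* $\Pi$ consists of Boolean variables, clauses with one or two literals, and an objective to be minimized. The objective is an integer constant plus a sum of literals with nonnegative integer weights. In the *relaxation* of $\Pi$, the variables range over $[0,1]$, the literal $\bar y$ means $1-y$, and the literals of each clause must sum to at least 1. We write $\mathrm{lp}(\Pi)$ for the optimum of the relaxation.

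We use the following facts about a graph $(V,E)$ with nonnegative integer vertex weights.

- The linear relaxation of vertex cover and its dual have half-integral optimal solutions [17]. These are obtained from one maximum flow in a network of size $O(|V|+|E|)$; see [13, Section 3].
- Given these solutions, a minimum weight vertex cover can be found in time $O(4^h(|V|+|E|))$, where h is its weight minus the fractional optimum [13, Theorem 2].

The next lemma is a standard consequence (compare [11, 13]).

**Lemma 4** *Let $\Pi$ be a 2-program with N variables and clauses in all, and with total weight W. Then $\mathrm{lp}(\Pi)$ can be computed by one maximum flow on $O(N)$ arcs, with integer capacities polynomial in N and W. Given an integer q and a number $g\ge\max(0,q-\mathrm{lp}(\Pi))$, a further $O(4^gN)$ time suffices to find a Boolean solution of value at most q or to show that none exists.*

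**Proof.** We may assume that the constant term is zero. Let there be $N_0$ variables, and put $M=2W+2$. Form a graph on the literals, joining complementary literals and the two literals of each binary clause. Give each literal $\ell$ its weight in the objective plus M, and add a further M if $(\bar\ell)$ is a unit clause.

Call a fractional vertex cover *proper* if the values of complementary literals sum to 1 and the complement of every unit clause has value 0. The proper covers are exactly the solutions of the relaxation of $\Pi$. The weight of such a cover is $MN_0$ plus the value of the solution, and hence at most $MN_0+W$. A half-integral cover that is not proper has weight at least $MN_0+M/2>MN_0+W$. So the fractional optimum is $MN_0+\mathrm{lp}(\Pi)$ if the relaxation is feasible, and exceeds $MN_0+W$ otherwise.

If $\mathrm{lp}(\Pi)>q$, there is no solution of value at most q. Otherwise replace q by $\min(q,W)$. The vertex covers of weight at most $MN_0+q$ are then exactly the Boolean solutions of value at most q. If one exists, then $h\le g$. It therefore suffices to run the algorithm of [13] for $O(4^gN)$ steps. □

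Let $P=\bigcup_{d(a)\le2}[a]$, so that $|P|\le4m$. The program $\Pi_\theta$ has variables $x_p$ for $p\in P$, variables $z_a$ for $d(a)\ge2$, and variables $u_{a,p}$ for each square a and each $p\in[a]$. We now read $x^a_p$ as a literal. The clauses are
$$\bigvee_{p\in[a]}x^a_p\qquad\text{if }d(a)\le1,\tag{3}$$
$$z_a\vee x^a_p\qquad\text{if }d(a)\ge2\text{ and }p\in[a]\cap P,\tag{4}$$
$$z_a\vee z_b\qquad\text{if }a,b\text{ are large and opposite, and }[a]\cap[b]\ne\emptyset,\tag{5}$$
$$\bar u_{a,p}\vee x^a_p,\quad \bar u_{a,p}\vee\bar u_{a,p'}\qquad\text{if }a\text{ is a square, }p\in[a],\text{ and }\{p,p'\}\text{ is a diagonal}.\tag{6}$$
The objective is
$$\sum_{d(a)\le1}\tau_a(x)+\sum_{d(a)=2}\Big(z_a+\theta\Big(2-\sum_{p\in[a]}u_{a,p}\Big)\Big)+\theta\sum_{d(a)\ge3}z_a .$$
Note that $2-\sum_pu_{a,p}=\sum_p\bar u_{a,p}-2$. Thus $\Pi_1$ is a 2-program, and so is $\Pi_\theta$ for rational $\theta$ once the objective is multiplied by the denominator of $\theta$.

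**Lemma 5** $\mathrm{lp}(\Pi_\theta)=\lambda_\theta$.

**Proof.** For fixed x, the largest value of $u_{a,p}+u_{a,p'}$ allowed by (6) is $\min(1,x^a_p+x^a_{p'})$. So the least value of $2-\sum_pu_{a,p}$ is $\delta_a(x)$.

Given a fractional extension x, choose u in this way and put $z_a=\mu_a(x)$. Then (3) and (4) hold. So does (5), because a common point p of opposite examples gives $z_a+z_b\ge(1-x_p)+x_p=1$. Hence $\mathrm{lp}(\Pi_\theta)\le\lambda_\theta$.

Conversely, take a solution of the relaxation. A point $p\notin P$ lies only in large examples. Let $x_p$ be the maximum of $1-z_a$ over the positive examples containing p, or 0 if there are none. By (5), $x_p\le z_b$ for every negative example b containing p. Together with (4), this gives $z_a\ge\mu_a(x)$ whenever $d(a)\ge2$. By (3), x is a fractional extension, and its value in (2) is at most that of the given solution. □

## 4 Most Robust Extensions

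A Boolean solution of $\Pi_1$ need not give a robust assignment, since it may leave a square or a large example without a good point. We repair this by adding a guess.

A *guess* $\gamma$ specifies a diagonal $D_a$ of every square. It also specifies, for every large example, a subcube $\sigma_a\subset[a]$ of some codimension $w_a\ge1$. The guess is *valid* if $\sigma_a\cap\sigma_b=\emptyset$ for all opposite large examples a and b.

For a valid guess, let $\Pi^\gamma$ be obtained from $\Pi_1$ by raising the weight of $z_a$ to $w_a$ for each large a, and adding the clauses
$$x^a_p\vee x^a_{p'}\qquad\text{if }a\text{ is a square and }D_a=\{p,p'\},\tag{7}$$
$$x^a_p\qquad\text{if }a\text{ is large and }p\in\sigma_a\cap P,\tag{8}$$
$$z_b\qquad\text{if }a,b\text{ are large and opposite, and }\sigma_a\cap[b]\ne\emptyset.\tag{9}$$
This is again a 2-program. We have only added clauses and raised weights, so Lemma 5 gives
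$$\mathrm{lp}(\Pi^\gamma)\ge\lambda_1\ge\lambda_\theta\qquad(0\le\theta\le1).\tag{10}$$

**Lemma 6** *For every valid guess $\gamma$, a Boolean solution of $\Pi^\gamma$ of value v yields a robust assignment of size at most v.*

**Proof.** The solution determines which points of P are good for each example. If $d(a)\le2$, then $[a]$ contains a good point by (3) or (7). Let $S_a$ be a good subcube of least codimension. By Lemma 1, (4) and (6), this codimension is at most the contribution of a to the objective. For large a, put $S_a=[a]$ if $z_a=0$, and $S_a=\sigma_a$ if $z_a=1$. The codimension is then $w_az_a$. So the total size is at most v.

Every point of $S_a\cap P$ is good for a; for large a this follows from (4) and (8). Hence, for opposite a and b, the subcubes $S_a$ and $S_b$ have no common point in P. If they share a point outside P, then both examples are large. In that case $z_a=z_b=0$ contradicts (5), $z_a\ne z_b$ contradicts (9), and $z_a=z_b=1$ contradicts validity. □

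For each f of finite cost, fix good subcubes $S_a(f)\subseteq[a]$ of codimension $c_a(f)$. We say that $\gamma$ *fits* f if

(i) $D_a$ contains a good point for every square with $c_a(f)=2$, and

(ii) $\sigma_a=S_a(f)$ for every large example with $c_a(f)>0$.

Nothing is required at the other examples. In particular, nothing is required at squares of cost 1, however many there are.

**Lemma 7** *If $\gamma$ fits f, then $\gamma$ is valid and $\Pi^\gamma$ has a Boolean solution of value $c(f)$.*

**Proof.** For every large a we have $\sigma_a\subseteq S_a(f)$, either by (ii) or because $S_a(f)=[a]$. So every $\sigma_a$ is good, and $\gamma$ is valid.

Put $x_p=f(p)$ and $z_a=\mu_a(f)$. On each diagonal that contains a good point, set $u_{a,p}=1$ for one such point, and set all other u-variables to 0. Clauses (3)–(6) hold as in Lemma 5. Clause (7) holds by (i) for squares of cost 2, and by Lemma 1 for all other squares. Clause (8) holds because $\sigma_a$ is good. In (9), a point of $\sigma_a\cap[b]$ is not good for b, so $z_b=1$.

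Each example with $d(a)\le2$ contributes $c_a(f)$ to the objective, by Lemma 1. Each large example contributes $w_az_a$, which equals $c_a(f)$ by (ii). □

To list guesses we use two constructions of Naor, Schulman and Srinivasan [16]. Let $1\le j\le N$.

- There is an *$(N,j)$-universal set* of $2^jj^{O(\log j)}\log(2N)$ vectors in $\mathbf B^N$. This is a set in which every pattern occurs on every j coordinates.
- There is a family of $e^jj^{O(\log j)}\log(2N)$ maps $\{1,\dots,N\}\to\{1,\dots,j\}$ such that each set of at most j elements is mapped injectively by some member.

Both can be constructed deterministically in time N times the stated size bound.

**Lemma 8** *Suppose that $d(a)\le k$ for all examples, and let $s,t\ge0$ be integers. One can list $2^{s+o(s)}\log m$ choices of the diagonals and $O((15k)^t\log m)$ choices of the subcubes such that every f of finite cost with $s(f)\le s$ and $t(f)\le t$ is fitted by some combination of the two.*

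**Proof.** Label the diagonals of each square by 0 and 1. If there are N squares, use an $(N,\min(s,N))$-universal set. Condition (i) prescribes at most s labels, so some vector of the set satisfies it. If $s=0$ or $N=0$, one arbitrary choice suffices.

If $t=0$, one arbitrary choice of subcubes suffices. Otherwise take a family of maps h from the large examples to $\{1,\dots,t\}$ as above. If there are at most t large examples, a single injective map will do. For each h, run through all sets
$$I\subseteq\{1,\dots,t\}\times\{1,\dots,k\}\times\mathbf B,\qquad |I|\le t.$$
Define $\sigma_a$ by fixing the j-th missing bit of a to $\beta$ for each $(h(a),j,\beta)\in I$. If this prescription is empty or contradictory, or names a bit that does not exist, fix the first missing bit of a to 0 instead.

At most t large examples have $c_a(f)>0$, so some h is injective on them. Their subcubes $S_a(f)$ fix at most t bits in total. Hence some I describes exactly these subcubes, and (ii) holds. There are at most $\sum_{i\le t}\binom{2kt}{i}\le(2ek)^t$ sets I. Since $2e^2<15$, the stated bound follows. □

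We can now describe the algorithm. Fix a rational $\theta$ with $0\le\theta<1$, and let an integer budget q be given.

1. Compute $\lambda_\theta$ by Lemmas 4 and 5. If $\lambda_\theta>q$, report that $\rho>q$. Otherwise put $g=q-\lambda_\theta$ and $r=g/(1-\theta)$.
2. List the guesses of Lemma 8 for all $s,t\ge0$ with $s+t=\lfloor r\rfloor$. If there are no large examples, use only $s=\lfloor r\rfloor$ and $t=0$.
3. For each valid guess $\gamma$, search for a Boolean solution of $\Pi^\gamma$ of value at most q, by Lemma 4. If one is found, output the assignment given by Lemma 6. If none is found for any guess, report that $\rho>q$.

By (10), Lemma 4 applies in Step 3 with this value of g. By Lemma 6, any assignment that is output is robust and has size at most q.

Conversely, suppose that $\rho\le q$, and let f attain the minimum in (1). Lemma 2 gives $s(f)+t(f)\le\lfloor r\rfloor$. By Lemma 8 some listed guess fits f, and by Lemma 7 the search in Step 3 succeeds for that guess. The algorithm is therefore correct.

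If $\rho<\infty$, running it for $q=\lceil\lambda_\theta\rceil,\lceil\lambda_\theta\rceil+1,\dots$ until the first success solves MRE. The bounds below grow geometrically in q, so the bound for the last run dominates.

**Theorem 1** *Fix a rational $\theta\in[0,1)$, and suppose that every example has at most two missing bits. Given an integer $q\ge\lambda_\theta$, put $g=q-\lambda_\theta$ and $r=g/(1-\theta)$. One can find a robust assignment of size at most q, or show that none exists, in deterministic time*
$$O(nm)+4^g\,2^{r+o(r)}\,m^{1+o(1)}.$$
*If the pBmb has a consistent extension, MRE is solved within this bound with $g=\rho-\lambda_\theta$. For $\theta=0$ the bound is $O(nm)+8^{g+o(g)}m^{1+o(1)}$.*

**Proof.** It remains to bound the time. The points of P are listed and identified once, by radix sort, in time $O(nm)$. There are no large examples, so each program has $O(m)$ variables and clauses and total weight $O(m)$.

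Maximum flow with polynomially bounded integer capacities takes deterministic time $m^{1+o(1)}$ on $O(m)$ arcs [5]. So each guess takes time $m^{1+o(1)}+O(4^gm)$. There are $2^{r+o(r)}\log m$ guesses, and writing the output takes time $O(nm)$. □

**Theorem 2** *Fix a rational $\theta\in[0,1)$, and suppose that every example has at most k missing bits, where $k\ge1$ is part of the input. With q, g and r as in Theorem 1, one can find a robust assignment of size at most q, or show that none exists, in deterministic time*
$$4^g(15k)^r(nm)^{O(1)}.$$
*If the pBmb has a consistent extension, MRE is solved within this bound with $g=\rho-\lambda_\theta$. For $\theta=0$ the bound is $(60k)^g(nm)^{O(1)}$.*

**Proof.** Membership in a subcube and intersection of two subcubes can be tested in time $O(n)$. So each $\Pi^\gamma$ is built in polynomial time, and its weights are at most n. Since $2^{s+o(s)}=O(3^s)$, the number of guesses is
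$$O\Big(\sum_{s+t=\lfloor r\rfloor}3^s(15k)^t\log^2m\Big)=O\big((15k)^r\log^2m\big).$$
Each guess takes time $4^g(nm)^{O(1)}$ by Lemma 4. □

The gap can also be bounded without reference to linear programming. Let $\nu$ be the size of a maximum matching in the bipartite graph that joins opposite examples with a common completion. Let $\rho_1$ be the optimum of MRE after all examples with two or more missing bits are deleted.

**Corollary 1**

(i) *With at most one missing bit per example, MRE is solvable in time $O(nm)+m^{1+o(1)}$.*

(ii) *With at most two missing bits per example and $\rho<\infty$, MRE is solvable in time $O(nm)+9^{\rho-\nu}m^{1+o(1)}$.*

(iii) *With at most k missing bits per example and $\rho<\infty$, MRE is solvable in time $(60k)^{\rho-\rho_1}(nm)^{O(1)}$.*

**Proof.** For (i), compute $\lambda_0$, which equals $\rho$ by Lemma 3. If it is finite, apply Theorem 1 with $g=0$.

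For (ii), note that $\varphi^0_a(x)\ge1-x^a_p$ whenever $d(a)\le2$ and $p\in[a]$. So each matched pair contributes at least 1 to (2), and $\lambda_0\ge\nu$. Apply Theorem 1.

For (iii), deleting examples cannot increase $\lambda_0$, so $\lambda_0\ge\rho_1$ by Lemma 3. Apply Theorem 2. □

## 5 Hardness Results

The bound $\lambda_1$ differs from $\lambda_\theta$ in giving full weight to the diagonals of squares and to the large examples. We show that either change alone makes the case of gap zero hard.

Both reductions start from a system of constraints, each with three positions occupied by Boolean variables $\xi_i$. A variable may occupy several positions. We use a coordinate $v_i$ for each variable, a coordinate $w_C$ for each constraint C, a coordinate $o_{C,j}$ for each position j of C, and four further coordinates $\kappa_0,\dots,\kappa_3$. Points are written as sets of coordinates.

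The *hub* of variable i is $\{v_i\}$, and the *base* of C is $\{w_C\}$. Given distinct nonempty sets $K_1,K_2,K_3\subseteq\{\kappa_1,\kappa_2,\kappa_3\}$, the j-th *port* of C is $\{w_C\}\cup K_j$.

If variable i occupies position j of C, we join its hub to that port by a path, called a *wire*. Starting from the hub, the wire adds $o_{C,j}$, then $w_C$, then the elements of $K_j$ one at a time. It then removes $v_i$, and finally removes $o_{C,j}$. Its length is $4+|K_j|$. Its interior points contain $o_{C,j}$, and so they belong to no other part of the construction.

Each edge $pp'$ of a wire, viewed as a vector with one missing bit, is put into both $\tilde T$ and $\tilde F$. These two examples require exactly that $x_p+x_{p'}=1$, and they then contribute exactly 2 to (2). Put $\xi_i=1-x_{\{v_i\}}$. The value $\eta_j$ of x at the port is
$$\eta_j=\xi_i\ \text{ if }|K_j|\text{ is odd},\qquad \eta_j=1-\xi_i\ \text{ if }|K_j|\text{ is even}.\tag{11}$$
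Every choice of values at the hubs extends uniquely along the wires. Let E be the total number of wire edges, and let H be the number of constraints.

**Theorem 3** *Deciding whether $\rho=\lambda_1$ is NP-complete in each of the following cases:*

(i) *every example has at most two missing bits;*

(ii) *every example has zero, one or three missing bits.*

*Moreover, unless ETH fails, $\rho\le q$ cannot be decided in time $2^{o(q)}(nm)^{O(1)}$ in case (i). Hence the dependence on g in Theorem 1 cannot be reduced to $2^{o(g)}$.*

**Proof.** The problem is in NP because $\lambda_1$ is computable in polynomial time and $\lambda_1\le\rho$. We reduce from 3-SAT.

(i) Consider the relation
$$R(\xi_1,\xi_2,\xi_3)=(\xi_1\vee\xi_2\vee\bar\xi_3)\wedge(\bar\xi_1\vee\bar\xi_2).$$
The constraint $R(\xi,\xi',1)$ says that $\xi'=\bar\xi$, so we may assume that every literal has its own variable. The constraint $R(\xi,0,y)$ says that $y\le\xi$. Hence a clause $\ell_1\vee\ell_2\vee\ell_3$ holds if and only if new variables $y_1,y_2$ can be chosen to satisfy
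$$R(\ell_1,0,y_1),\qquad R(\ell_2,0,y_2),\qquad R(y_1,y_2,\bar\ell_3).$$
This turns a 3-CNF into an equisatisfiable system of R-constraints of linear size. We treat the two constants as variables whose values are forced by complete examples at their hubs.

Take $K_1=\{\kappa_1\}$, $K_2=\{\kappa_2\}$ and $K_3=\{\kappa_1,\kappa_2\}$. For each constraint C, add the following examples:

- the square formed by its base and ports, to $\tilde T$;
- its base, to $\tilde F$;
- for each port p, the edge from p to $p\cup\{\kappa_0\}$, to $\tilde F$.

A fractional extension has value 0 at the base. So the square contributes $1+(1-\eta_3)+\max(0,1-\eta_1-\eta_2)$ to (2) for $\theta=1$. The three edges contribute at least $\eta_1+\eta_2+\eta_3$, with equality when their other ends have value 0, which is always allowed. For given port values, the least total for C is therefore
$$2+\max(1,\eta_1+\eta_2).\tag{12}$$

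Put $L=2E+3H$. By (12), $\lambda_1\ge L$. Giving all nonconstant hubs the value $1/2$ attains L, since the constant 1 occurs only in third positions. Thus $\lambda_1=L$.

For a Boolean function, the square has finite cost if and only if $\eta_1\vee\eta_2\vee\eta_3$ holds. In that case Lemma 1 shows that (12) is also the least true cost of the examples added for C. It equals 3 if and only if $\bar\eta_1\vee\bar\eta_2$ holds. By (11), these two conditions together say that the constraint C is satisfied. Hence $\rho=L$ if and only if the formula is satisfiable.

The numbers n, m and L are linear in the length of the formula. By the sparsification lemma [12], ETH excludes an algorithm for 3-SAT that is subexponential in this length. Taking $q=L$, and noting that $g\le q$, proves the last two assertions.

(ii) We may assume that each clause has three positive or three negative literals. To arrange this, replace $\bar\xi$ by a new variable $\xi'$, and add the clauses $(\xi\vee\xi'\vee\xi')$ and $(\bar\xi\vee\bar\xi'\vee\bar\xi')$.

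Take $K_j=\{\kappa_j\}$, so that each port carries the value of its variable. For a positive clause C, put the cube $\{\{w_C\}\cup K\mid K\subseteq\{\kappa_1,\kappa_2,\kappa_3\}\}$ into $\tilde T$ and its base into $\tilde F$. For a negative clause, exchange $\tilde T$ and $\tilde F$.

The base forces $\mu_a(x)=1$ for each cube a, so $\lambda_1=2E+H$. Each cube has cost at least 1. Its cost is 1 precisely when one of the three facets avoiding the base is good. Each of these facets contains exactly one port. Its other points belong to no other example and can be made good. So cost 1 is attainable precisely when some port is good, that is, when the clause is satisfied. Hence $\rho=\lambda_1$ if and only if the formula is satisfiable. □

**Example 2** Apply construction (ii) to a 2-CNF, with squares in place of cubes and two ports per clause. Each square now contributes 1 already to $\lambda_0$. The same argument gives $\lambda_0=2E+H$, and $\rho=\lambda_0$ if and only if the formula is satisfiable. Thus the case $g=0$ of Theorem 1 includes inputs in which all H squares need a bit fixed, and the choices are linked by an arbitrary satisfiable 2-CNF. □

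Finally, the dependence on k in Theorem 2 is necessary. The proof adapts the familiar connection between short conjunctions and covering problems [10].

**Theorem 4** *Deciding whether $\rho\le q$ is W[2]-hard with parameter q, even if only one example is incomplete. Unless ETH fails, it cannot be done in time $\psi(q)(nm)^{o(q)}$ for any computable function $\psi$. In particular, under ETH the bound of Theorem 2 cannot be replaced by $\psi(g)k^{o(g)}(nm)^{O(1)}$.*

**Proof.** Let $A_1,\dots,A_l\subseteq\{1,\dots,n\}$ and $1\le q\le n$ be an instance of Hitting Set. Let U be an $(n,q)$-universal set, and put $\tilde T=\{(*,\dots,*)\}$. For every $u\in U$ and every i, put into $\tilde F$ the vector obtained from u by setting the coordinates in $A_i$ to 0.

Fixing the coordinates of a hitting set to 1 gives a robust assignment. Conversely, take an assignment of at most q bits, and suppose that the coordinates fixed to 1 miss some $A_i$. Some $u\in U$ agrees with the assignment, and it still agrees after the coordinates in $A_i$ are set to 0. So the assignment is not robust. Hence $\rho\le q$ if and only if there is a hitting set of size at most q.

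The number of examples is at most $2^{O(q)}l\log(2n)$. Hitting Set is W[2]-hard [8], and under ETH it has no algorithm with running time $\psi(q)(nl)^{o(q)}$ [6]. This proves the first two assertions. The third follows because $k=n$ and $g\le q$. □

## 6 Discussion

MRE remains NP-hard with two missing bits per example, and our algorithms run in polynomial time only when the gap is small. They show that the tractability found in [2] persists as long as the optimum stays close to a fractional bound. Theorem 3 also explains the special position of two missing bits. The first bit fixed in a square may be counted in the bound with full weight, while doing the same for a three-dimensional cube makes even the case of gap zero NP-complete.

We do not know the best base of the exponential in Theorem 1. We also do not know whether inputs with two missing bits per example can be reduced in polynomial time to a size polynomial in g. Another question is whether similar results hold for the restricted classes of functions studied in [3], where the values of an extension at different points can no longer be chosen independently.
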